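# ON THE EXTENT OF THE GAUSS-NEWTON FOLIATION UNDER THE KANTOROVICH CONDITION

Claude

*Autonomous unpublished manuscript*

Key Words: Gauss-Newton method, underdetermined systems, Kantorovich theorem, invariant foliations.

AMS subject classification: 65H10, 65H20, 37D10.

## ABSTRACT

Beyn proved that, close to a regular solution of an underdetermined system, the fibers of the Gauss-Newton limit map form an invariant foliation. We ask how far this foliation extends, in terms of the Kantorovich number $h$ of the starting point. For $h<1/2$ the iteration converges and its limit is a differentiable function of the starting point. We show that this does not suffice for the foliation. For $C^2$-systems of two or more equations, the largest bound on $h$ which guarantees full rank of the limit map lies between $7/16$ and $9/20$. For a single equation it is strictly less than $1/2$, by an amount between $10^{-265}$ and $2^{-55}$. Beyond our upper bounds, any closed set occurs locally as a fiber, for $C^\infty$-systems of one equation in two unknowns or two equations in three unknowns.

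## 1. INTRODUCTION

Let $F\in C^{k+1}(\mathbb R^{m+p},\mathbb R^m)$ with $k,m,p\ge1$. Our subject is the underdetermined system

$$F(v)=0 \tag{1.1}$$

Call $v$ *regular* if $F'(v)$ has rank $m$, and let $M$ be the $p$-dimensional manifold of regular solutions. At regular points the *Gauss-Newton method* is defined by

$$v_{n+1}=T(v_n)\qquad T(v)=v-F'(v)^+F(v) \tag{1.2}$$

where $J^+=J^T(JJ^T)^{-1}$. We write $T_\infty(v_0)$ for the limit of the iterates.

Beyn [3] showed that $T_\infty$ is of class $C^k$ near $M$. He also showed that its fibers foliate a sufficiently small neighborhood into invariant $m$-dimensional manifolds which meet $M$ orthogonally. The size of this neighborhood is not specified.

For convergence alone there is an explicit neighborhood. Let $\eta(v)=\|F'(v)^+F(v)\|$, let $B(v)$ be the closed ball with center $v$ and radius $2\eta(v)$, and define the *Kantorovich number* and its sublevel sets by

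$$h(v)=\eta(v)\max_{u\in B(v)}\|F'(v)^+F''(u)\|\qquad V_c=\{v\text{ regular}:h(v)<c\} \tag{1.3}$$

Vectors carry the Euclidean norm, and linear and bilinear maps the induced norms. For $c>0$ the set $V_c$ is an open neighborhood of $M$. The iteration converges on $V_{1/2}$. See Deuflhard and Heindl [5], Häußler [9] and Walker and Watson [11] for theorems of this type, and [8, Theorem 15] for the form used here.

It is natural to expect that the foliation fills $V_{1/2}$. The question matters when (1.2) serves as the corrector of a continuation method [2]. If $T_\infty'$ loses rank, then nearby solutions need not be reachable from nearby predictors, even though convergence is certified.

Let $h^*(m,p)$ be the largest $c\le1/2$ such that $T_\infty'$ has rank $p$ throughout $V_c$ for every $F\in C^2(\mathbb R^{m+p},\mathbb R^m)$. We will prove, for all $p\ge1$,

$$\tfrac12-2^{-55}\le h^*(1,p)<\tfrac12-10^{-265} \tag{1.4}$$

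$$\tfrac7{16}\le h^*(m,p)\le\tfrac9{20}\qquad\text{for }m\ge2 \tag{1.5}$$

So the expectation is false in all dimensions. For one equation, however, there is no double precision number strictly between $h^*$ and $1/2$.

The tiny gap in (1.4) has a simple origin. Let $\theta_n$ be the angle between the fiber and the gradient at $v_n$, and let $\varphi_n$ be the angle through which the gradient turns in one step. We will find

$$\sin\theta_n\,\cos(\theta_{n+1}+\varphi_n)\le h(v_n)$$

For $h=1/2$ and $\varphi_n=0$, the corresponding backward recursion has a neutral fixed point at $45^\circ$. The turning of the gradient can carry $\theta_n$ past $45^\circ$, but only by a small amount. Many backward steps are then needed to leave the fixed point, and each of them divides $1/2-h$ by about four.

The closest earlier result is Beyn's theorem. The map $T_\infty$ was later used as a retraction by Adler et al. [1] and by Zhang [13], who estimates its domain through Kantorovich-type convergence theorems. Chen, He and Huang [4] prove local smoothness for the limit maps of alternating projections and related Newton-type schemes. We know of no earlier Kantorovich bound for the rank of $T_\infty'$, and of no example of rank loss inside $V_{1/2}$. Following angles backward along an orbit is a standard device in the theory of invariant foliations, cf. Fenichel [7].

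Sections 2 and 3 contain the lower bounds and Section 4 the examples. The exact values of $h^*$ within the intervals (1.4), (1.5) remain open.

## 2. THE RANK OF THE OPERATOR $T_\infty$

We begin with the known facts. Let $Q(v)=F'(v)^+F'(v)$, so that $P(v)=I-Q(v)$ projects orthogonally onto the null space $N(F'(v))$.

**Theorem 2.1:** (i) For $v\in V_{1/2}$ the point $T(v)$ is regular, $B(T(v))\subset B(v)$, and

$$\eta(T(v))\le\frac{\eta(v)}2\qquad h(T(v))\le\frac{h(v)^2}{2(1-h(v))^2}\le h(v) \tag{2.1}$$

The iterates converge to a point $T_\infty(v)\in M\cap B(v)$.

(ii) $T_\infty$ is of class $C^k$ on $V_{1/2}$, and $T_\infty'(v)=P(v)$ for $v\in M$.

We recall the argument for (i). Neither $T$ nor $h$ changes when $F$ is multiplied by an invertible matrix, so we may assume that $F'(v)$ has orthonormal rows. On $B(v)$ we then have $\|F'(u)-F'(v)\|\le2h<1$, and all points of this ball are regular. Moreover, $\|F'(T(v))^+\|\le(1-h)^{-1}$ and $\|F(T(v))\|\le h\eta/2$. The assertions follow. Near $M$, part (ii) is contained in [3, Theorems 2.2 and 3.1]. It extends to $V_{1/2}$ because $T_\infty=T_\infty\circ T^n$.

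By a *fiber* in $V_c$ we mean a nonempty level set of $T_\infty|_{V_c}$. Our two main results imply (1.4) and (1.5).

**Theorem 2.2:** Let $c=\frac12-2^{-55}$ if $m=1$ and $c=\frac7{16}$ if $m\ge2$. Then

$$(T_\infty,F):V_c\to M\times\mathbb R^m$$

is a local $C^k$-diffeomorphism. In particular, the fibers foliate $V_c$ into positively invariant $m$-dimensional $C^k$-submanifolds, which are transversal to the level sets of $F$.

**Theorem 2.3:** Let $c=\frac12-10^{-265}$ if $m=1$, and let $\frac9{20}<c\le\frac12$ if $m\ge2$.

(i) For every $p\ge1$ there exist $F\in C^\infty(\mathbb R^{m+p},\mathbb R^m)$ and a point of $V_c$ at which $T_\infty'$ has rank $p-1$.

(ii) Let $p=1$ and $m\in\{1,2\}$, and let $A\subset\mathbb R^{m+1}$ be any closed set containing $0$. Then there exists $F\in C^\infty(\mathbb R^{m+1},\mathbb R^m)$ such that $0\in V_c$ and the fiber through $0$ coincides with $A$ near $0$.

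Both proofs rest on the adjoint variational equation. Take $v_0\in V_{1/2}$ with limit $v_\infty$, and write $h_n,\eta_n,P_n,Q_n$ for the values at $v_n$. Put $J_n=F'(v_n)$ and $N_n=N(J_n)$. For a nonzero $\zeta\in N(F'(v_\infty))$ let $\xi_n=T_\infty'(v_n)^T\zeta$. Theorem 2.1 gives

$$\xi_n=T'(v_n)^T\xi_{n+1}\qquad\lim_{n\to\infty}\xi_n=\zeta \tag{2.2}$$

For Theorem 2.2 it suffices to show that $P_0\xi_0\ne0$ for every such $\zeta$. Indeed, $T_\infty'(v_0)$ then maps $N_0$ bijectively onto $N(F'(v_\infty))$, so the derivative of $(T_\infty,F)$ is injective.

To compute $T'$, consider $a=J^+y$, where $J$ and $y$ depend on a parameter. We have $Ja=y$ and $a=J^Tl$ for some $l$. Differentiating these relations determines $Q\dot a$ and $P\dot a$, respectively, with the result

$$\dot a=J^+\dot y-Ea+PE^Ta\qquad E=J^+\dot J \tag{2.3}$$

With $a_n=J_n^+F(v_n)$ we obtain, for all $d\in\mathbb R^{m+p}$,

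$$\langle\xi_n-P_n\xi_{n+1},d\rangle=\langle Q_n\xi_{n+1},J_n^+F''(v_n)[d,a_n]\rangle-\langle a_n,J_n^+F''(v_n)[d,P_n\xi_{n+1}]\rangle \tag{2.4}$$

If $m=1$, and $g_n$, $H_n$ are the gradient and the Hessian at $v_n$, this becomes

$$\xi_n=P_n\xi_{n+1}-\lambda_nH_n(P_n-Q_n)\xi_{n+1}\qquad\lambda_n=\frac{F(v_n)}{\|g_n\|^2} \tag{2.5}$$

We use three angles in $[0,\pi/2]$, defined whenever the vectors involved are nonzero:

- $\theta_n$ is the angle between $\xi_n$ and $N_n$;
- $\Theta_n$ is the angle between $\xi_{n+1}$ and $N_n$;
- $\varphi_n$ is the largest angle between a vector of $N_{n+1}$ and the space $N_n$.

By (2.2), $\theta_n$ and $\Theta_n$ are defined for large $n$ and tend to zero.

**Lemma 2.4:** Suppose that $\xi_{n+1}\ne0$. Then

$$\Theta_n\le\theta_{n+1}+\varphi_n\qquad\sin\varphi_n\le h_n \tag{2.6}$$

If $\Theta_n<\pi/2$ and $r_n:=h_n(1+\tan\Theta_n)<1$, then $\xi_n\ne0$ and $\sin\theta_n\le r_n$. For $m=1$ the same holds with $r_n:=h_n/\cos\Theta_n$.

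**Proof:** The first estimate is the triangle inequality on the sphere. For a unit vector $u\in N_{n+1}$ we have $\|Q_nu\|=\|J_n^+(J_n-J_{n+1})u\|\le h_n$, which is the second.

By (2.4),

$$\|\xi_n-P_n\xi_{n+1}\|\le h_n(\|P_n\xi_{n+1}\|+\|Q_n\xi_{n+1}\|)$$

For $m=1$, (2.5) gives the better bound $h_n\|\xi_{n+1}\|$, since $P_n-Q_n$ is orthogonal. In either case $\xi_n$ lies in the ball of radius $r_n\|P_n\xi_{n+1}\|$ about $P_n\xi_{n+1}\in N_n$. This proves the remaining claims. ∎

**Proof (Theorem 2.2, $m\ge2$):** Starting from $h_0<7/16$, (2.1) gives the column $h_n$ of the following table of upper bounds. The other columns follow from Lemma 2.4, row by row. The first row holds by backward induction, since $\theta_n\to0$.

| $n$ | $h_n$ | $\varphi_n$ | $\Theta_n$ | $r_n$ | $\theta_n$ |
|---|---|---|---|---|---|
| $\ge3$ | 0.0054 | 0.4° | 0.8° | 0.0055 | 0.4° |
| 2 | 0.0941 | 5.4° | 5.8° | 0.104 | 6° |
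| 1 | 0.3025 | 17.7° | 23.7° | 0.436 | 25.9° |
| 0 | 0.4375 | 26° | 51.9° | 0.996 | 85° |

Thus $\xi_0\ne0$ and $\theta_0<\pi/2$, which means $P_0\xi_0\neq0$. Invariance of the fibers follows from (2.1). ∎

**Remark 2.5:** Beyn [3, Remark 3.2] suggested extending the foliation along compact parts of $M$. Theorem 2.2 gives an explicit version without compactness. Suppose that $\|F''\|\le L$ everywhere, that all points of $U=\{\|F\|<r\}$ are regular with $\|F'^+\|\le\beta$, and that $\beta^2Lr\le c$. Then $(T_\infty,F)$ is a diffeomorphism from $U$ onto $M\times\{y:\|y\|<r\}$. Indeed, $U\subset V_c$, and the map is proper because $\|T_\infty(v)-v\|\le2\beta r$. Hence it is a covering, and each point of $M\times\{0\}$ has exactly one preimage.

## 3. THE CASE OF A SINGLE EQUATION

Let $m=1$. Now $\varphi_n$ is the angle between $g_n$ and $g_{n+1}$. The estimate (2.6) is too crude near $h=1/2$, and we have to exploit that a large turn of the gradient makes $h_{n+1}$ small. Define

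$$\alpha_n=\tfrac12\arcsin2h_n\in[0,\pi/4)\qquad w_n=\cos2\alpha_n\qquad\tau_n=\tan^2\alpha_n=\frac{1-w_n}{1+w_n}$$

**Lemma 3.1:** There are numbers $e_n\in[0,\pi/4]$ such that

$$\varphi_n+\alpha_{n+1}\le\alpha_n+e_n \tag{3.1}$$

$$\sin2e_n\le\min\Big\{\frac1{32},\frac{1-\tau_{n+1}}{28}\Big\} \tag{3.2}$$

**Proof:** If $h_n=0$, take $e_n=0$. Otherwise write $h=h_n$, $w=w_n$ and set

$$\gamma=\frac{h^3(1+h^2)}{(2-3h^2)^2}=\frac{(1-w^2)^{3/2}(1-0.2w^2)}{10\,(1+0.6w^2)^2}\qquad S=2h+\gamma w^2$$

Since $\gamma\le1/10$, we have

$$1-S=(1-2h)(1-\gamma(1+2h))\ge\tfrac45(1-2h)>0 \tag{3.3}$$

Put $C=\sqrt{1-S^2}$ and define $e_n$ by $2\alpha_n+2e_n=\arcsin S$.

We first prove (3.1). After rescaling $F$ and $v$ we may assume

$$\|g_n\|=1\qquad F(v_n)=h\qquad\max_{B(v_n)}\|F''\|=1$$

Then $\Delta=v_{n+1}-v_n=-hg_n$. We use the two-point inequality of Wells [12] and Le Gruyer [10],

$$\big|F(v_{n+1})-F(v_n)-\tfrac12\langle g_n+g_{n+1},\Delta\rangle\big|\le\tfrac14\big(\|\Delta\|^2-\|g_{n+1}-g_n\|^2\big) \tag{3.4}$$

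Our local bound on $F''$ suffices for it. To see this, take $u=\frac12(v_n+v_{n+1}+g_{n+1}-g_n)\in B(v_n)$, and compare the upper Taylor bound for $F(u)$ from $v_n$ with the lower one from $v_{n+1}$. Then do the same for $-F$.

Let $x=1-|1-\langle g_n,g_{n+1}\rangle|$, $y=\|P_ng_{n+1}\|$ and $\psi=\arctan(y/x)$. Then

$$0<x\le\langle g_n,g_{n+1}\rangle\qquad(1-x)^2+y^2=\|g_{n+1}-g_n\|^2\le h^2\qquad\varphi_n\le\psi<\pi/2$$

Put $\mu=(1-h^2)/h>3/2$. From $h_{n+1}\le|F(v_{n+1})|/\|g_{n+1}\|^2$ and (3.4) we find

$$2h_{n+1}(x^2+y^2)\le2|F(v_{n+1})|\le h(1-x)+\mu\big(h^2-(1-x)^2-y^2\big)=:R$$

With $D=1-3h^2+h^4>0$ one has

$$\mu^2-1=\frac D{h^2}\qquad\mu-S=\frac{4D^2}{h(2-3h^2)^2}$$

A comparison of coefficients now verifies the identity

$$S(x^2-y^2)-2Cxy-R=(\mu-S)\Big(y-\frac{Cx}{\mu-S}\Big)^2+\frac{\big((2-3h^2)x-2D\big)^2}{4hD}$$

Its right-hand side is nonnegative. Therefore

$$0\le\sin2\alpha_{n+1}\le S\cos2\psi-C\sin2\psi=\sin(2\alpha_n+2e_n-2\psi)$$

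The last argument lies in $(-\pi,\pi/2)$, and (3.1) follows.

We turn to (3.2). By (3.3) we have $C^2\ge\frac45w^2$, so

$$\sin2e_n\le2\tan e_n=\frac{2(S-2h)}{C+w}\le1.06\,\gamma w \tag{3.5}$$

The second expression for $\gamma$ shows that

$$\frac{\gamma}{1-w^2}\le\frac1{10(1+1.9w^2)}\qquad\gamma\le\frac1{10(1+2.9w^2)} \tag{3.6}$$

Hence $\sin2e_n\le0.106/(2\sqrt{2.9})<1/32$.

Next, (2.1) gives

$$w_{n+1}^2\ge\frac{(1-2h)(1-2h+2h^2)}{(1-h)^4}\ge\frac{w^2}{4(1-h)^4}$$

Using $h(1-h)\le1/4$ we get $w/w_{n+1}\le1/(8h^2)=1/(2(1-w^2))$. Together with (3.5) and (3.6) this yields

$$\frac{\sin2e_n}{1-\tau_{n+1}}\le0.53\,\gamma\Big(w+\frac w{w_{n+1}}\Big)\le\frac{0.53}{20}\Big[\frac{2w}{1+2.9w^2}+\frac1{1+1.9w^2}\Big]$$

The bracket is at most $4/3$. After clearing denominators, this claim reads

$$(1-3w)^2+w^2(1.5-11.4w+22.04w^2)\ge0$$

and the last quadratic has negative discriminant. Since $0.53/15<1/28$, (3.2) is proved. ∎

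**Proof (Theorem 2.2, $m=1$):** For $0<b\le1/2$ let $\mathcal A(n,b)$ be the statement

$$\xi_{n+1}\ne0\quad\text{and}\quad\Theta_n\le\alpha_n+\tfrac12\arcsin b$$

Assume $\mathcal A(n,b)$. Then $\Theta_n<\pi/3$, so $\cos\Theta_n>h_n$. Lemma 2.4 shows that $\xi_n\ne0$ and $\theta_n<\pi/2$. It is therefore enough to prove $\mathcal A(0,1/2)$.

We claim that $\mathcal A(n,b)$ implies, for $\varepsilon=\max\{\theta_n-\alpha_n,0\}$,

$$\varepsilon<\frac\pi4\qquad\sin2\varepsilon\le\frac{\tau_nb+(1-\tau_n)b^2/2}{1-b} \tag{3.7}$$

We may assume $\varepsilon>0$, which forces $h_n>0$. Let $t=\tan\alpha_n\in(0,1)$ and $\beta=\frac12\arcsin b$. As $h_n=\sin\alpha_n\cos\alpha_n$, Lemma 2.4 gives

$$\cos\varepsilon+\frac{\sin\varepsilon}t=\frac{\sin\theta_n}{\sin\alpha_n}\le\frac{\cos\alpha_n}{\cos(\alpha_n+\beta)}=\frac1{\cos\beta-t\sin\beta} \tag{3.8}$$

Since $\sin^2\beta\le b^2/2$, we have

$$(\cos\beta-t\sin\beta)^2\ge1-q\qquad q:=tb+(1-t^2)b^2/2\le b$$

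Thus $\sin\theta_n\le\sqrt2\sin\alpha_n<\sin(\alpha_n+\pi/4)$, and so $\varepsilon<\pi/4$. The square of the left-hand side of (3.8) is at least $1+t^{-1}\sin2\varepsilon$. Hence $\sin2\varepsilon\le tq/(1-b)$, which implies (3.7).

For $n\ge1$, (2.6) and (3.1) give $\Theta_{n-1}\le\alpha_{n-1}+\varepsilon+e_{n-1}$. The arcsine is superadditive on $[0,1]$, so $\mathcal A(n-1,b')$ holds whenever $\sin2\varepsilon+\sin2e_{n-1}\le b'\le1/2$. Using (3.2) and (3.7) we obtain two rules.

(a) If $\tau_n\le1/16$, then $\mathcal A(n,1/28)$ implies $\mathcal A(n-1,1/28)$, because

$$\frac1{27}\Big(\frac1{16}+\frac1{56}\Big)+\frac1{32}<\frac1{28}$$

(b) If $1/28\le b\le1/3$, then $\mathcal A(n,b)$ implies $\mathcal A(n-1,b/(1-b))$, because

$$\frac{\tau_nb+(1-\tau_n)b^2/2}{1-b}+(1-\tau_n)b\le\frac b{1-b}$$

Finally, let $\sigma_n=\sqrt{1-2h_n}$. By (2.1) we have $\sigma_{n+1}\ge2\sigma_n/(1+\sigma_n^2)$, and hence $\sigma_n\ge\tanh(2^n\sigma_0)$. Our assumption means $\sigma_0>2^{-27}$. For $n\ge27$ it follows that $\sigma_n>3/4$, so $h_n<7/32$ and $\tau_n<1/16$.

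Now $\mathcal A(n,1/28)$ holds for large $n$, and rule (a) carries it down to $n=26$. Rule (b) then gives $\mathcal A(n,1/(n+2))$ for $n=25,\dots,0$. ∎

## 4. BREAKDOWN OF THE FOLIATION

The orbit $v_n$ depends only on $F(v_n)$ and $F'(v_n)$, whereas $\xi_n$ also depends on $F''(v_n)$. The usual logarithmic cutoff lets us choose these second derivatives at almost no cost.

**Lemma 4.1:** Let $G$ be of class $C^1$ near $\bar v$, and of class $C^\infty$ with $\|G''\|\le L$ away from $\bar v$. Let $q$ be a polynomial map of degree at most two with $q(\bar v)=G(\bar v)$, $q'(\bar v)=G'(\bar v)$ and $\|q''\|\le L$. For any $\delta>0$ one can alter $G$ in an arbitrarily small ball about $\bar v$ so that the new map is $C^\infty$, equals $q$ near $\bar v$, and has second derivative bounded by $L+\delta$.

**Proof:** Let $r=\|v-\bar v\|$. Take a smooth $\omega_0:\mathbb R\to[0,1]$ which is $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$, and put $\omega(v)=\omega_0(K^{-1}\ln r)$ with $K$ large. Then $\omega'=O(1/(Kr))$ and $\omega''=O(1/(Kr^2))$, while $q-G=O(r^2)$ and $q'-G'=O(r)$. So $G+\omega(q-G)$ has second derivative $(1-\omega)G''+\omega q''+O(1/K)$. ∎

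We apply the lemma as follows. Start with a smooth map $G$ and an orbit in $V_{1/2}$. At finitely many initial iterates, none of them a zero, prescribe symmetric bilinear maps of norm at most one as second derivatives. The resulting map $F$ has the same orbit. By (2.1), $\eta$ decreases by at least half in each step, so orbits which start near the first unaltered iterate avoid the small balls where $F\ne G$. Thus $\xi_n$ is unchanged at that iterate, and we can steer the earlier $\xi_n$ one at a time by (2.4).

In both examples there will be orthonormal vectors $t_n,\nu_n$ with $t_n$ spanning $N_n$. We denote by $\ell_n(\theta)$ the line spanned by $\cos\theta\,t_n+\sin\theta\,\nu_n$. Notice that the distance from $st_n$ to this line is $|s\sin\theta|$.

**Proof (Theorem 2.3 (i), $m=2$, $p=1$):** Let

$$G(x,y,z)=\Big(\frac{x^2-y^2}2-\frac1{20},\ \Big(x-\frac25\Big)y+\frac45z\Big)\qquad v_0=(1,0,0)$$

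The second derivative of $G$ is complex multiplication in the first two variables, so $\|G''\|=1$. The rows of $G'(v_0)$ are orthonormal and $\eta_0=9/20$. After the alterations we will therefore have $h(v_0)\le\frac9{20}(1+\delta)<c$.

With $e=(1,0,0)$ the orbit is $v_n=x_ne$, where $x_{n+1}=\frac12(x_n+0.1/x_n)$. In particular $x_1=11/20$ and $x_2=161/440$. Write $(x_n-\frac25,\frac45)=\rho_n(\sin\chi_n,\cos\chi_n)$ with $\rho_n>0$, and put

$$t_n=(0,\cos\chi_n,-\sin\chi_n)\qquad\nu_n=(0,\sin\chi_n,\cos\chi_n)$$

The rows of $J_n$ are $x_ne$ and $\rho_n\nu_n$, and $\ell_{n+1}(\theta)=\ell_n(\theta+\chi_n-\chi_{n+1})$.

If $\xi_{n+1}=st_n+s'\nu_n$, then (2.4) reads

$$\langle\xi_n-st_n,d\rangle=\eta_n\Big(\frac{s'}{\rho_n}F_2''(v_n)[d,e]-\frac s{x_n}F_1''(v_n)[d,t_n]\Big) \tag{4.1}$$

We claim that $\xi_n$ can be made any point of the closed ball about $st_n$ with radius

$$R_n=\eta_n\big(|s|/x_n+|s'|/\rho_n\big)$$

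Given a unit vector $d_0$, define the symmetric product

$$u\circ u'=\langle u,d_0\rangle u'+\langle u',d_0\rangle u-\langle u,u'\rangle d_0$$

Then $d_0\circ u=u$. Splitting $u,u'$ along $d_0$ and $d_0^\perp$ shows that $\|u\circ u'\|\le\|u\|\|u'\|$. Prescribe

$$F''(v_n)[u,u']=\big(-\operatorname{sgn}(s)\langle u\circ u',t_n\rangle,\ \operatorname{sgn}(s')\langle u\circ u',e\rangle\big)$$

This map has norm at most one. The functional (4.1) then has norm at most $R_n$, and it takes the value $R_n$ at $d_0$. So $\xi_n=st_n+R_nd_0$. Multiplying $F''(v_n)$ by a factor in $[0,1]$ proves the claim.

For the map $G$ the limit is constant along the positive $x$-axis, so $\xi_3\perp e$. We make three backward steps, using

$$\chi_1-\chi_2=13.059\ldots^\circ\qquad\chi_0-\chi_1=26.250\ldots^\circ$$

At $v_2$ we have $\eta_2/x_2>0.126>\sin7.2^\circ$. So we can arrange $\xi_2\in\ell_2(7.2^\circ)=\ell_1(\Theta)$ with $20.25^\circ<\Theta<20.27^\circ$.

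At $v_1$ we have

$$\frac{\eta_1}{x_1}+\frac{\eta_1}{\rho_1}\tan\Theta>0.334+0.226\cdot0.368>\sin24.6^\circ$$

So we can arrange $\xi_1\in\ell_1(24.6^\circ)=\ell_0(\Theta')$ with $50.8^\circ<\Theta'<50.9^\circ$.

At $v_0$ we have $x_0=\rho_0=1$ and $\tan\Theta'>11/9$, so that $\eta_0(1+\tan\Theta')>1$. The ball of attainable values contains the origin, and we choose $\xi_0=0$. As $p=1$, this means $T_\infty'(v_0)=0$. ∎

**Proof (Theorem 2.3 (i), $m=p=1$):** With $\kappa=1-10^{-6}$ let

$$G(x,y)=\begin{cases}\frac12(x^2-y^2)+\kappa&y\ge1\\[2pt]\frac12\big(x^2+(y-2)^2\big)-10^{-6}&y\le1\end{cases}$$

This function is $C^1$, with Hessian $\operatorname{diag}(1,\pm1)$ off the line $y=1$. We apply Lemma 4.1 to the function $G-x^2/2$ of the single variable $y$. This makes $G$ smooth, preserves $G$ and $G'$ on the line, and changes nothing outside a thin strip. All alterations together will leave $\|F''\|\le1+\delta$, with $\delta$ as small as we like.

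Consider the two-sided orbit through $v_0=(256,1)$. Its forward part lies in the saddle region and will bring the angle just above $45^\circ$. Its backward part lies in the other region and will amplify the excess.

*The forward orbit.* For $n\ge0$ the iteration is

$$x_{n+1}=(1-\lambda_n)x_n\qquad y_{n+1}=(1+\lambda_n)y_n\qquad\lambda_n=\frac{x_n^2-y_n^2+2\kappa}{2(x_n^2+y_n^2)}$$

The table lists $x_n,y_n$ with errors below $10^{-3}$. It also defines numbers $s_n$ which we need below.

| $n$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $x_n$ | 256 | 128.000 | 64.010 | 32.068 | 16.354 | 9.532 | 8.113 |
| $y_n$ | 1 | 1.500 | 2.250 | 3.373 | 5.025 | 7.121 | 8.181 |
| $10^3s_n$ | 5.26 | 5.32 | 5.46 | 5.77 | 6.39 | 7.20 | |

*The backward orbit.* For $n\le0$ let $v_n$ lie on the ray from $(0,2)$ through $v_0$, at distance $\rho_n$ from $(0,2)$, where

$$\rho_0^2=65537\qquad\rho_{n-1}=\rho_n+\sqrt{\rho_n^2-2\cdot10^{-6}}\le2\rho_n$$

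Then $T(v_{n-1})=v_n$, the gradient has constant direction, and

$$\lambda_n=\tfrac12-10^{-6}\rho_n^{-2}\qquad4\lambda_n^2>1-10^{-10}\qquad(n\le0) \tag{4.2}$$

*Steering.* Write $g_n=\|g_n\|\nu_n$ with $\nu_n=(\cos\chi_n,-\sin\chi_n)$, and put $t_n=(\sin\chi_n,\cos\chi_n)$. Then $\ell_{n+1}(\theta)=\ell_n(\theta+\chi_{n+1}-\chi_n)$.

The symmetric matrices of norm at most one map a given unit vector onto the whole unit ball. By (2.5), $\xi_n$ can therefore be made any point within distance $\lambda_n\|\xi_{n+1}\|$ of $P_n\xi_{n+1}$. If $\xi_{n+1}\in\ell_n(\Theta)$, we can thus arrange

$$\xi_n\in\ell_n(\theta)\quad\text{if }|\sin\theta\cos\Theta|\le\lambda_n\qquad\qquad\xi_n=0\quad\text{if }|\cos\Theta|\le\lambda_n \tag{4.3}$$

Prescribe $H_6=0$, so that $\xi_6\in\ell_6(0)$. Put $\varepsilon_6=\chi_6-\pi/4$, which lies in $(0,\pi/4)$, and $s_6=\sin\varepsilon_6$. For $0\le n\le5$ put $\varepsilon_n=\arcsin s_n$. We claim that we can arrange

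$$\xi_n\in\ell_n(\theta_n)\qquad\theta_n=\pi/4+\varepsilon_n-\chi_n\qquad n=6,5,\dots,0$$

This holds for $n=6$. In the step from $n+1$ to $n$ we have $\Theta=\pi/4+\varepsilon_{n+1}-\chi_n$. With $X=x_n+y_n$ and $Y=x_n-y_n>0$ we find

$$\begin{aligned}0\le2\|g_n\|^2\sin\theta_n\cos\Theta&=(Y\cos\varepsilon_n+Xs_n)(X\cos\varepsilon_{n+1}-Ys_{n+1})\\&\le XY+X^2s_n-Y^2s_{n+1}\end{aligned}$$

On the other hand, $2\|g_n\|^2\lambda_n=XY+2\kappa$. So (4.3) applies provided that

$$s_n\le\frac{2\kappa+(x_n-y_n)^2s_{n+1}}{(x_n+y_n)^2}$$

The entries of the table satisfy these six inequalities. For $n=5$ only $s_6\ge0$ is needed. This proves the claim, and we arrive at

$$\theta_0-\frac\pi4=\arcsin0.00526-\arctan\frac1{256}=0.00135\ldots\qquad\cos^2\theta_0<\frac12\Big(1-\frac1{380}\Big)$$

Now let $K_j=380-0.9j$ for $0\le j\le421$. For $j\ge1$ define $\theta_{-j}\in(\pi/4,\pi/2)$ by $\sin^2\theta_{-j}=\frac12(1+1/K_j)$. By (4.2), for $0\le j\le420$,

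$$4\sin^2\theta_{-j-1}\cos^2\theta_{-j}\le\Big(1+\frac1{K_{j+1}}\Big)\Big(1-\frac1{K_j}\Big)=1-\frac{0.1}{K_jK_{j+1}}<4\lambda_{-j-1}^2$$

Since $\chi_n$ is constant for $n\le0$, (4.3) allows us to arrange $\xi_{-j}\in\ell_{-j}(\theta_{-j})$ up to $j=421$. There $K_{421}=1.1$ and $\cos^2\theta_{-421}=1/22<\lambda_{-422}^2$. So we can choose $\xi_{-422}=0$, which means $T_\infty'(v_{-422})=0$.

Finally, $\rho_{-422}^2\le65537\cdot4^{422}<10^{259}$. For sufficiently small $\delta$, (4.2) gives

$$h(v_{-422})\le(1+\delta)\lambda_{-422}<\tfrac12-10^{-265}$$

as required. ∎

**Proof (Theorem 2.3 (i), remaining dimensions):** Let $F$ be the example above with $m_0=\min\{m,2\}$ equations. Set $\hat F(v,u,s)=(F(v),u)$ for $u\in\mathbb R^{m-m_0}$ and $s\in\mathbb R^{p-1}$. Its Kantorovich number at $(v,0,0)$ is $h(v)$, and its limit map is $(T_\infty(v),0,s)$. ∎

It remains to prescribe the fiber at a critical point.

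**Proof (Theorem 2.3 (ii)):** Take the example with $m$ equations and $p=1$. Renumber its orbit so that $0$ is the last index with $\xi_0=0$, and translate so that $v_0=0$. By (2.1), $0\in V_c$. Also $a_0\ne0$, since $T_\infty'$ does not vanish on $M$. We claim that

$$b:=\langle\xi_1,a_0\rangle a_0-\|a_0\|^2P_0\xi_1\ne0 \tag{4.4}$$

The two terms are orthogonal. For $m=1$ they cannot both vanish, because $\xi_1\ne0$. In the example with $m=2$ and small $\delta$ we have $h(v_1)<7/16$. So $\xi_1\ne0$ by Theorem 2.2, and no renumbering occurs. Then $P_0\xi_1\ne0$ because $\cos\Theta'\ne0$.

For $v$ near $v_1$ let $\Pi(v)=\langle\zeta,T_\infty(v)-v_\infty\rangle$. This is a $C^\infty$-function with $\nabla\Pi(v_1)=\xi_1$. Since $M$ is a curve with tangent $\zeta$ at $v_\infty$, it vanishes exactly where $T_\infty(v)=v_\infty$. By Whitney's theorem on zero sets, there is a $C^\infty$-function $f\ge0$ with $f^{-1}(0)=A$. Necessarily $f'(0)=0$.

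We look for the new system in the form $\tilde F=\exp(u)F$ with a scalar function $u$. Its Gauss-Newton operator is

$$\tilde T(v)=v-\big(F'(v)+F(v)\nabla u(v)^T\big)^+F(v)$$

The requirement $\Pi\circ\tilde T=f$ is therefore the first order equation

$$\mathcal H(v,\nabla u(v))=0\qquad\mathcal H(v,w)=\Pi\big(v-(F'(v)+F(v)w^T)^+F(v)\big)-f(v) \tag{4.5}$$

We have $\mathcal H(0,0)=0$ and $\nabla_v\mathcal H(0,0)=\xi_0=0$. Formula (2.3) with $E=a_0w^T$ gives $\nabla_w\mathcal H(0,0)=b$.

By (4.4) the hyperplane $b^\perp$ is noncharacteristic. The method of characteristics [6, Section 3.2] therefore provides a $C^\infty$-solution of (4.5) near $0$ with $u=0$ on $b^\perp$ and $\nabla u(0)=0$. Differentiating (4.5) gives $u''(0)b=0$. As $u''(0)$ also vanishes on $b^\perp\times b^\perp$, we have $u''(0)=0$.

Now cut $u$ off outside a ball of radius $r$, keeping it unchanged on the ball of radius $r/2$. The resulting function has $C^2$-norm $O(r)$. For small $r$ the point $0$ therefore belongs to the set $V_c$ of $\tilde F$. Moreover, orbits starting near $v_1$ never enter this ball, by (2.1). Hence, near $0$,

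$$\tilde T_\infty=T_\infty\circ\tilde T\qquad\langle\zeta,\tilde T_\infty(v)-v_\infty\rangle=f(v)$$

So the fiber through $0$ agrees locally with $f^{-1}(0)=A$. ∎

**Remark 4.2:** a. Taking $A=\{0\}$ gives a fiber with an isolated point. Taking $A=\mathbb R^{m+1}$ gives an open set of starting points which all satisfy the Kantorovich condition and all converge to the same point of a regular solution curve.

b. The upper bounds in (1.4), (1.5) do not depend on the particular form of (1.3). In both examples for Theorem 2.3 (i), the bound on $F''$ holds in the whole space. They remain valid if $h(v)$ is replaced by the larger number $\|F'(v)^+\|^2\,\|F(v)\|\,\sup\|F''\|$.
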